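\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mc}{\mathcal}
\newcommand{\e}{{\rm e}}
\newcommand{\ve}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\d}{\,{\rm d}}

\title{Sustaining the ghost of a bump in a Heaviside neural field:\\
Zero-mean inputs and critical weight kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a weak input, uniform in space and of zero mean in time, can prevent the extinction of a bump in a neural field just beyond its saddle-node bifurcation. The field is posed on the line and started near the critical bump. It has a Heaviside firing rate and a lateral inhibitory weight kernel $w$ with a simple zero at $x_0$. The answer is governed by the ratio $|w'(0^+)|/|w'(x_0)|$. If this ratio is below a universal constant $\rho_*\approx 2.88$, the bump is extinguished under every sufficiently weak zero-mean input, periodic or not. If it is above $\rho_*$, smooth periodic inputs of arbitrarily small amplitude $\ve$ sustain the bump forever, at firing thresholds a distance of order $\ve^2$ beyond the bifurcation. Smooth kernels belong to the first class, and the wizard hat belongs to the second. For weak periodic inputs we also compute, to leading order, the shift of the extinction threshold and the lifetime of the bump. The constant $\rho_*$ comes from a nonlocal variational problem, which we solve exactly in terms of a hypergeometric function.
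\end{abstract}

\section{Introduction}

Neural fields with local excitation and lateral inhibition support localized states of persistent activity, called bumps \cite{amari77,bressloff12}. The position of a bump can store a continuous variable, which makes bumps a standard model of spatial working memory \cite{compte00}. They exist only when the network is excitable enough. As the firing threshold $\theta$ is raised, the stable bump meets an unstable one at a value $\theta_c$, and both disappear. Kilpatrick \cite{kilpatrick16} analyzed the dynamics near this saddle-node with a quadratic amplitude equation. For $\theta$ slightly above $\theta_c$, activity lingers near a \emph{ghost} of the critical bump and then collapses. Additive noise changes the duration of this bottleneck, and it also extinguishes bumps when $\theta<\theta_c$ \cite{kilpatrick13,kilpatrick16}.

Here we ask whether fluctuations can have the opposite effect. Can a weak input keep the ghost alive forever, if it carries no information about position and supplies no net excitation? The normal form suggests that it cannot. Averaging $\dot A=-\mu-A^2+I(t)$ over time shows that no solution stays bounded when $\mu>0$ and $I$ has zero mean. We will show that the neural field obeys this prediction for some weight kernels and violates it for others, and we will locate the boundary between the two classes.

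Our model is
\begin{align}
\frac{\partial u(x,t)}{\partial t}=-u(x,t)+\int_{\R}w(x-y)H(u(y,t)-\theta)\d y+I(t),\qquad u(x,0)=u_0(x), \label{field}
\end{align}
where $u$ is the synaptic input, $H$ is the Heaviside function, and $I$ is locally integrable. We say that $I$ has \emph{zero mean} if $T^{-1}\int_0^TI\d t\to0$ as $T\to\infty$. We measure its strength by the direct response
\begin{align*}
h(t)=\int_0^t\e^{-(t-s)}I(s)\d s .
\end{align*}
Since $\sup|h|\le\sup|I|$, inputs of small amplitude are weak in this sense. So are well separated pulses of small area. The kernel is assumed to satisfy the following version of Amari's conditions:
\begin{enumerate}
\item[(i)] $w$ is even and is $C^1$ on $[0,\infty)$, with $w$ and $w'$ bounded and integrable;
\item[(ii)] $w$ is strictly decreasing on $[0,x_0]$, with $w(x_0)=0$ and $w'(x_0)<0$;
\item[(iii)] $w<0$ on $(x_0,\infty)$.
\end{enumerate}
A corner at the origin is allowed, as in the widely used kernels built from $\e^{-|x|}$. We write
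\begin{align*}
w_0=w(0),\qquad \beta=|w'(0^+)|,\qquad \kappa=|w'(x_0)|,\qquad W(x)=\int_0^xw(y)\d y .
\end{align*}
A stationary bump of half-width $a$ requires $W(2a)=\theta$ \cite{amari77}. The saddle-node therefore occurs at $\theta_c=W(x_0)$, where the critical bump has half-width $a_c=x_0/2$ and profile $U_c(x)=W(x+a_c)-W(x-a_c)$.

We understand (\ref{field}) in its variation of constants form, with the firing rate allowed to take any value in $[0,1]$ where $u=\theta$. For bounded $C^1$ data, global solutions exist as locally uniform limits of solutions with steep sigmoids. Our results apply to every solution. The \emph{active region} is $\{x:u(x,t)\ge\theta\}$, and a solution is \emph{extinguished} if this set is empty for all large $t$.

In section \ref{interfaces}, we follow the edges of the active region near the saddle-node. A corner in $w$ produces a quadratic term that favors fast expansions followed by slow contractions. It competes with the usual quadratic term, which penalizes any departure from the critical width. In section \ref{optimal}, we find the largest possible ratio $1/\rho_*$ of the two terms over all waveforms. This gives our main result, Theorem \ref{main}, for initial data near $U_c$ and thresholds slightly above $\theta_c$. When $\beta/\kappa<\rho_*$, no sufficiently weak zero-mean input prevents extinction. When $\beta/\kappa>\rho_*$, arbitrarily weak ones do, provided $\theta$ is close enough to $\theta_c$.

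\section{Bump interfaces under weak global input}\label{interfaces}

Let $\delta=\theta-\theta_c$ and $\phi=u_0-U_c$, and let $\|\cdot\|$ denote the $C^1(\R)$ norm. We take a small number $\ell>0$, which sets the width of the bottleneck, and assume
\begin{align}
\|\phi\|\le\ell^3,\qquad|\delta|\le\ell^3,\qquad\sup_{t\ge0}|h(t)|\le\ell^3. \label{small}
\end{align}
Constants in $\mc O(\cdot)$ terms do not depend on $\ell$. We will often use the filter $Rf(t)=\int_0^\infty\e^{-s}f(t-s)\d s$, which satisfies $(Rf)'=f-Rf$.

\subsection{Interface equation near the saddle-node}

For $|x|<a_c$ we have $U_c(x)=W(a_c+x)+W(a_c-x)>\theta_c$, because $W$ is strictly concave on $[0,x_0]$. For $|x|>a_c$ we have $U_c(x)<\theta_c$, by the signs of $w$. Moreover, $U_c'(\pm a_c)=\mp w_0$ and $U_c(\pm\infty)=0$. Hence a function that is $C^1$-close to $U_c$ crosses each level near $\theta_c$ exactly twice, with slopes of size at least $w_0/2$. Following the interface method of \cite{amari77,coombes12,faye18}, we write the active region as $[x_-(t),x_+(t)]$, where
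\begin{align*}
x_\pm(t)=c(t)\pm(a_c+b(t)).
\end{align*}
We put $b=c=0$ for $t<0$. With $\psi(x)=x|x|$, define
\begin{align}
\mc Q[b](t)=\frac12\int_0^\infty\e^{-s}\Big[\beta\,\psi\big(b(t)-b(t-s)\big)-\kappa\big(b(t)+b(t-s)\big)^2\Big]\d s. \label{Q}
\end{align}

\begin{lemma}\label{reduce}
Assume (\ref{small}) with $\ell$ small. Up to the first time at which $|b|=\ell$, the active region is an interval, $c=\mc O(\|\phi\|)$, and $B=Rb$ satisfies
\begin{align}
w_0\dot B=h-\delta+\mc Q[b]+\mc R,\qquad|\mc R|\le\omega(\ell)\big(b^2+R(b^2)\big)+\mc O(\|\phi\|\e^{-t/2}). \label{Beq}
\end{align}
Here $\omega(\ell)\ge\ell$ is determined by $w$ and tends to zero with $\ell$.
\end{lemma}

\begin{proof}
Initially $b,c=\mc O(\ell^3)$. As long as the active region is an interval and $|b|,|c|\le\ell$, we have
\begin{align}
u(x,t)=\e^{-t}\phi(x)+h(t)+\int_0^\infty\e^{-s}\big[W(x-x_-(t-s))-W(x-x_+(t-s))\big]\d s. \label{rep}
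\end{align}
Since $w$ is Lipschitz, this gives $\|u(\cdot,t)-U_c\|=\mc O(\ell)$. Solutions are continuous in time in the $C^1$ norm, so the two interfaces persist until $|b|$ or $|c|$ reaches $\ell$.

Put $D=b(t)-b(t-s)$, $S=b(t)+b(t-s)$, and $E=c(t)-c(t-s)$. The threshold conditions at $x_\pm(t)$ are
\begin{align*}
\theta-h(t)=\e^{-t}\phi(x_\pm(t))+\int_0^\infty\e^{-s}\big[W(x_0+S\pm E)-W(D\pm E)\big]\d s .
\end{align*}
Write $W(y)=w_0y+W_1(y)$ and $W(x_0+y)=\theta_c+W_2(y)$. Then
\begin{align*}
W_1(y)=-\tfrac\beta2\psi(y)+o(y^2),\qquad W_2(y)=-\tfrac\kappa2y^2+o(y^2),\qquad W_j'(y)=\mc O(|y|).
\end{align*}
With $\xi=c-Rc$ and $\mc E=\int_0^\infty\e^{-s}|E|\d s$, the threshold conditions become
\begin{align}
w_0(\dot B\pm\xi)=h-\delta+\int_0^\infty\e^{-s}\big[W_2(S)-W_1(D)\big]\d s+\mc O\big(\ell\mc E+\|\phi\|\e^{-t}\big). \label{both}
\end{align}
Now $E=\xi(t)-\xi(t-s)+\int_{t-s}^t\xi$, so $\mc E\le|\xi|+2R|\xi|$. Subtracting the two equations in (\ref{both}) therefore gives
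\[
|\xi|=\mc O\big(\ell R|\xi|+\|\phi\|\e^{-t}\big).
\]
Since $(R|\xi|)'=|\xi|-R|\xi|$, Gronwall's inequality shows that $R|\xi|$, $\xi$, and $\mc E$ are all $\mc O(\|\phi\|\e^{-t/2})$. Thus $c=\xi+\int_0^t\xi=\mc O(\|\phi\|)$, and $|c|$ cannot reach $\ell$. Adding the two equations gives (\ref{Beq}), because $D^2+S^2=2b(t)^2+2b(t-s)^2$.
\end{proof}

\subsection{Leaving the bottleneck}

Equation (\ref{Beq}) is local, so we must determine what happens to solutions that leave its range of validity.

\begin{lemma}\label{exit}
Assume (\ref{small}) with $\ell$ small. Then $|b|<\ell$ up to the first time $t_1\le\infty$ at which $B=-\ell/2$. If $t_1<\infty$, the active region is empty for $t\ge t_1+K_\ell$, where $K_\ell$ depends only on $\ell$ and $w$.
\end{lemma}

\begin{proof}
While $|b|\le\ell$, equation (\ref{Beq}) gives $b-B=\dot B=\mc O(\ell^2)$. Hence $b(t-s)=B(t)+\mc O((1+s)\ell^2)$, and substituting back gives $w_0\dot B=-2\kappa B^2+o(\ell^2)$. So $B$ cannot rise from $0$ to $\ell/2$, and $|b|<\ell$ up to time $t_1$.

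Suppose $t_1<\infty$, and put $v=u-h$ and $\Theta=\theta_c-3\ell^3$. Then $v$ is bounded, $v_t+v$ is the recurrent input, and every active point has $v\ge\Theta+\ell^3$. At time $t_1$ the active region has length $x_0-\ell+\mc O(\ell^2)$. By the lower bound on the slopes, $v\le\Theta$ outside an interval $\mc J$ of length at most $x_0-\ell/2$.

The function $\max(w,0)$ is nonincreasing on $[0,\infty)$. While activity is confined to $\mc J$, any point outside $\mc J$, or within $\ell^3$ of one of its ends, thus receives recurrent input at most
\begin{align*}
W(x_0-\ell/2)+w_0\ell^3=\theta_c-\kappa\ell^2/8+o(\ell^2)\le\Theta-\ell^3.
\end{align*}
Since $v$ is Lipschitz in time, uniformly in $x$, it follows that $v\le\Theta$ outside $\mc J$ at all later times. After a delay depending only on $\ell$ and $w$, we also have $v\le\Theta$ within $\ell^3$ of the ends. We may then shorten $\mc J$ by $2\ell^3$ and repeat. After at most $x_0/\ell^3$ repetitions $v\le\Theta$ everywhere, and it remains so.
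\end{proof}

\subsection{Amplitude equation for periodic inputs}

Let $I_0$ be bounded, with period $T_0$ and zero mean. Then $b_0(t)=w_0^{-1}\int_0^tI_0(s)\d s$ is periodic on $\R$. We switch the input on at a phase for which $b_0$ also has zero mean, which is always possible. Define
\begin{align}
\Gamma=\frac1{T_0}\int_0^{T_0}\mc Q[b_0](t)\d t. \label{Gamma}
\end{align}
For a constant $A$ we have
\begin{align}
\mc Q[A+b_0]=\mc Q[b_0]-2\kappa A^2-2\kappa A(b_0+Rb_0), \label{shiftQ}
\end{align}
and the last term has zero mean. If $I=\ve I_0$ and $\delta=\mu\ve^2$, the ansatz $b\approx\ve[A(\tau)+b_0(t)]$ with $\tau=\ve t$ thus leads to
\begin{align}
w_0\frac{{\rm d}A}{{\rm d}\tau}=\Gamma-\mu-2\kappa A^2. \label{amp}
\end{align}
For $I_0=0$, this has the form of the amplitude equation in \cite{kilpatrick16}, whose variable is $A_e=w_0A$. Our quadratic coefficient is twice the one in the arXiv version of that paper; it can be checked against the stationary relation $W(2a)=\theta$. We now justify the two predictions of (\ref{amp}).

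\begin{theorem}\label{periodic}
Let $I=\ve I_0$ with $I_0$ as above, let $\theta=\theta_c+\mu\ve^2$, and suppose $\|u_0-U_c\|=o(\ve)$. The following hold for all sufficiently small $\ve>0$.
\begin{enumerate}
\item[(a)] If $\mu<\Gamma$, the active region is an interval for all $t\ge0$, with $b=\mc O(\ve)$ and $c=o(\ve)$ uniformly in time. With $A_*=\sqrt{(\Gamma-\mu)/(2\kappa)}$,
\[
\limsup_{t\to\infty}\big|b(t)-\ve(A_*+b_0(t))\big|=o(\ve).
\]
\item[(b)] If $\mu>\Gamma$, the solution is extinguished at a time
\[
t_e=\frac{\pi w_0+o(1)}{2\ve\sqrt{2\kappa(\mu-\Gamma)}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Constants may now depend on $I_0$ and $\mu$. We fix a small $\ell$, let $\ve\to0$ so that (\ref{small}) holds, and finally let $\ell\to0$. We work up to the time $t_1$ of Lemma \ref{exit}.

Put $y=B-w_0^{-1}\int_0^th$. Since $h+\int_0^th=\ve w_0b_0$, we have $y=B+\mc O(\ve)$ and, for $t\ge0$,
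\begin{align}
b=y+\dot y+\ve b_0,\qquad w_0\dot y=-\mu\ve^2+\mc Q[b]+\mc R,\qquad y(0)=0. \label{yeq}
\end{align}
Let $m(t)=\ve+\max_{[0,t]}|y|$, which is $\mc O(\ell)$. By (\ref{yeq}), the quantity $\hat b=\max_{[0,t]}|b|\le\ell$ satisfies $\hat b=\mc O(m+\hat b^2)$. Hence $\hat b=\mc O(m)$ and $\dot y=\mc O(m^2+\|\phi\|\e^{-t/2})$. In particular, $y=o(\ve)$ up to the time $t_\ve=4\ln(1/\ve)$.

For $t\ge t_\ve$ and $s\le t/2$, it follows that
\[
b(t-s)=y(t)+\ve b_0(t-s)+\mc O\big((1+s)m(t)^2\big).
\]
The lags $s>t/2$ contribute $\mc O(\ve m^2)$ to (\ref{Q}). Thus $\mc Q[b](t)=\mc Q[y(t)+\ve b_0](t)+\mc O(m^3)$, where $y(t)$ is treated as a constant. Over one period, $y$ changes by $\mc O(m^2)$. Let $y_n$ and $m_n$ be the values at time $t_\ve+nT_0$. Integrating (\ref{yeq}) over a period and using (\ref{shiftQ}), we obtain
\begin{align}
w_0\,\frac{y_{n+1}-y_n}{T_0}=(\Gamma-\mu)\ve^2-2\kappa y_n^2+\mc O\big(\omega(\ell)m_n^2\big),\qquad y_0=o(\ve). \label{map}
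\end{align}

Suppose $\mu<\Gamma$. As long as the numbers $A_n=y_n/\ve$ have stayed in $[-2A_*,2A_*]$, their increments are
\[
A_{n+1}-A_n=\frac{\ve T_0}{w_0}\Big[2\kappa(A_*^2-A_n^2)+\mc O(\omega(\ell))\Big].
\]
So $A_n$ increases until it enters an $\mc O(\omega(\ell))$ neighborhood of $A_*$, where it stays. Hence $t_1=\infty$, and (a) follows from (\ref{yeq}) and Lemma \ref{reduce}.

Suppose $\mu>\Gamma$. By induction, $y_n$ decreases and $m_n\le2(\ve+|y_n|)$, since this bound makes the right side of (\ref{map}) equal to
\[
-\big[1+\mc O(\omega(\ell))\big]\big[(\mu-\Gamma)\ve^2+2\kappa y_n^2\big].
\]
The second bracket changes by a factor $1+\mc O(\ell)$ in one step. Therefore
\[
t_1=\big[1+\mc O(\omega(\ell))\big]\int_0^{\ell/2}\frac{w_0\d y}{(\mu-\Gamma)\ve^2+2\kappa y^2}+o(1/\ve).
\]
Lemma \ref{exit} gives $t_1\le t_e\le t_1+K_\ell$, and (b) follows.
\end{proof}

The input thus moves the extinction threshold by $\Gamma\ve^2$, to leading order. If $b_0(t+T_0/2)=-b_0(t)$, or if $b_0$ is even about some time, the $\beta$ term in (\ref{Gamma}) vanishes by symmetry. Such inputs can only lower this threshold. For example, $I_0=\cos\Omega t$ gives
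\[
\Gamma=-\frac{\kappa(2+\Omega^2)}{2w_0^2\Omega^2(1+\Omega^2)} .
\]
Brief excitatory pulses on a compensating inhibitory background behave differently. As the pulses narrow, $b_0$ tends to a sawtooth with upward jumps. For unit jumps, and with $r$ the fractional part of $s/T_0$,
\[
\Gamma\to\frac12\int_0^\infty\e^{-s}\Big[\beta\,r(1-r)(1-2r)-\kappa\big(\tfrac13-r(1-r)\big)\Big]\d s .
\]
For $T_0=5$, this is approximately $0.0264\beta-0.1053\kappa$. The wizard hat $w(x)=(1-|x|)\e^{-|x|}$ has $\beta=2$ and $\kappa=1/\e$, so $\Gamma\approx0.014$. A simple pulse train sustains its ghost.

\subsection{Persistence with smooth nonlinearities and kernels}\label{smooth}

Persistence does not require an exact step or an exact corner. Fix $\mu<\Gamma$ and a small $\ve$, and take $u_0=U_c$. Replace $H(u-\theta)$ by the sigmoid $f(u)=1/(1+\e^{-\eta(u-\theta)})$, and replace $w$ by an even kernel $\tilde w$, which may be smooth. We claim that, if $1/\eta$ and $\|\tilde w-w\|_{W^{1,1}}$ are small enough depending on $\ve$, the active region remains an interval of half-width $a_c+\mc O(\ve)$ for all time.

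Indeed, the solution is now unique, hence even, so $c\equiv0$. It solves (\ref{field}) with the additional input
\[
(\tilde w-w)*f(u)+w*\big[f(u)-H(u-\theta)\big].
\]
While $u$ is $C^1$-close to $U_c$, the quantity $|u-\theta|$ is bounded below by a multiple of $\min(1,|x-x_+|,|x-x_-|)$. The additional input therefore has $C^1$ norm $\mc O(\|\tilde w-w\|_{W^{1,1}}+1/\eta)$, which we can make smaller than $\ve^3$. This adds $\mc O(\ve^3)$ to (\ref{rep}) and to $\mc R$. Such a term is absorbed in (\ref{map}), and the claim follows as in Theorem \ref{periodic}(a).

\section{Optimal waveforms and critical weight kernels}\label{optimal}

We now determine when some waveform makes the average of $\mc Q$ positive. For $b\in L^2(\R)$, define the gain and the loss
\begin{align*}
G(b)=\iint_{s<t}\e^{-(t-s)}\psi\big(b(t)-b(s)\big)\d s\d t,\qquad
L(b)=\iint_{s<t}\e^{-(t-s)}\big(b(t)+b(s)\big)^2\d s\d t .
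\end{align*}
Both are continuous on $L^2$, and $\int_\R\mc Q[b]\d t=\frac12(\beta G-\kappa L)$. Since $\int b\,Rb=\int(Rb)^2$, we have
\begin{align}
2\|b\|_2^2\le L(b)\le4\|b\|_2^2. \label{Lbound}
\end{align}
The constants we seek are
\begin{align}
\lambda_*=\sup_{b\ne0}\frac{G(b)}{L(b)},\qquad\rho_*=\frac1{\lambda_*}. \label{var}
\end{align}
The gain becomes a quadratic form only after we specify which of $b(t)$ and $b(s)$ is larger, for every pair of times. The main task is to find the best such ordering.

\subsection{Preliminary bounds}

The function $\psi(b(t))-\psi(b(s))$ integrates to zero against $\e^{-(t-s)}$ on $\{s<t\}$. Hence
\begin{align*}
\Phi_\lambda(b):=G(b)-\lambda L(b)&=\iint_{s<t}\e^{-(t-s)}k_\lambda(b(t),b(s))\d s\d t-2\lambda\|b\|_2^2,\\
k_\lambda(x,y)&:=\psi(x-y)-\psi(x)+\psi(y)-2\lambda xy .
\end{align*}
The function $k_\lambda$ vanishes on both axes, and $\partial_x\partial_yk_\lambda=-2\sgn(x-y)-2\lambda$. For $\lambda\ge0$, it follows that $|k_\lambda|\le2(1+\lambda)|xy|$ and that the double integral is continuous on $L^1$. Also $k_\lambda(x,y)=k_\lambda(-y,-x)$, so $\Phi_\lambda$ is invariant under the \emph{reflection} $b(t)\mapsto-b(-t)$.

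For $0\le x\le y$ we have $k_\lambda=2(1-\lambda)xy-2x^2$, which gives
\begin{align}
\Phi_\lambda\big(\e^{-\alpha t}\mathbf 1_{t>0}\big)=\frac1\alpha\left[\frac{1-\lambda}{1+\alpha}-\frac1{1+2\alpha}-\lambda\right]. \label{exp}
\end{align}
For $y\le0\le x$ we have $k_\lambda=2(1+\lambda)|xy|$. Thus $\Phi_\lambda(\sgn(t)\e^{-|t|})=\frac56-\frac52\lambda$, so $\lambda_*\ge\frac13$.

For an upper bound, consider $k_0(x,y)+2xy$. It is nonpositive if $xy\le0$, equals $2y^2$ if $0\le y\le x$, and equals $\frac23[(x+y)^2-(2x-y)^2]$ if $0\le x\le y$. By reflection, it is at most $\frac23(x+y)^2$ in all cases. Integrating gives $G+2\|Rb\|_2^2\le\frac23L$, and so
\begin{align}
\tfrac13\le\lambda_*\le\tfrac23. \label{apriori}
\end{align}

\subsection{Existence of an optimal profile}

In this subsection and the next, $\lambda=\lambda_*$ and $k=k_{\lambda_*}$. Maximizing sequences might oscillate rapidly or spread out in time. We handle the first difficulty with Young's relaxed controls \cite{young69}. We handle the second by seeking a profile that no local modification improves, as in the theory of ground states \cite{aubry83}.

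A \emph{relaxed profile} is a measurable family $(\nu_t)_{t\in\R}$ of probability measures on $[-1,1]$. An ordinary profile corresponds to point masses at $b(t)$. Its future and past averages are $\nu_t^\pm=\int_0^\infty\e^{-s}\nu_{t\pm s}\d s$. At each time $t$, let $X,Y,Z$ be independent random variables with laws $\nu_t^+,\nu_t^-,\nu_t$, respectively. Define
\begin{align*}
V_t^+(x)&=\E\,k(X,x),& V_t^-(x)&=\E\,k(x,Y),& C_t&=\E\,k(X,Y),
\end{align*}
and
\begin{align*}
V_t(x)=V_t^+(x)+V_t^-(x)-2\lambda x^2,\qquad M_t=\{x\in[-1,1]:V_t(x)=C_t\}.
\end{align*}
These quantities describe the effect of cutting an ordinary profile at time $t$, delaying its future by $\tau$, and inserting a function $\sigma$ supported on $[0,\tau]$. The resulting change in $\Phi_\lambda$ is
\begin{align}
\Phi_\lambda(\sigma)+\int_0^\tau\Big[\e^{-s}V_t^-(\sigma(s))+\e^{-(\tau-s)}V_t^+(\sigma(s))\Big]\d s-(1-\e^{-\tau})C_t. \label{insert}
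\end{align}

\begin{lemma}\label{exist}
There is a relaxed profile, not almost everywhere the point mass at zero, such that:
\begin{enumerate}
\item[(a)] $V_t(x)\le C_t$ for all $t,x\in\R$;
\item[(b)] $\nu_t$ is supported on $M_t$ for almost every $t$;
\item[(c)] for all $t$ and all $q\le0\le p$,
\begin{align}
V_t^-(p)+V_t^+(q)\le5C_t+\Big(\frac{7\lambda}6-\frac18\Big)(p^2+q^2). \label{cost}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
For a nonzero step function $b$ of compact support, let $N(b)$ be its number of jumps plus the diameter of its support. For large $j$, the functional $G/L-N/j$ has a maximizer $b_j$ among such functions. To see this, normalize a maximizing sequence in $L^2$. Since $N$ is bounded, a translated subsequence converges in $L^1$ to a step function. Along it, $G$ converges to a positive limit, while $L$ and $N$ are lower semicontinuous.

Step functions are dense in $L^2$, so $\lambda_j:=G(b_j)/L(b_j)\to\lambda_*$ and $N(b_j)/j\to0$. Rescale so that $\max|b_j|=1$. Suppose that step functions $\tilde b_j$ are uniformly bounded and satisfy $N(\tilde b_j)\le N(b_j)+K$, with $K\ge0$ fixed. By maximality and (\ref{Lbound}),
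\begin{align}
\Phi_{\lambda_j}(\tilde b_j)-\Phi_{\lambda_j}(b_j)=\Phi_{\lambda_j}(\tilde b_j)\le\frac KjL(\tilde b_j)\to0. \label{almost}
\end{align}

First replace $b_j$ by zero on a maximal step $\mc J$ where $|b_j|=1$. Here $K=0$, so
\[
2\lambda_j|\mc J|\le2(1+\lambda_j)\int_{\mc J}\int_\R\e^{-|t-s|}|b_j(s)|\d s\d t .
\]
After a translation, we may assume that $0\in\mc J$ and $\int\e^{-|s|}|b_j(s)|\d s\ge\lambda_j/(1+\lambda_j)$. A subsequence converges, in the sense of Young measures, to a relaxed profile, which this bound shows to be nonzero. The functions $V^\pm$ and $C$, formed with $b_j$ and $\lambda_j$, are locally equicontinuous and converge locally uniformly.

By (\ref{almost}), the expression (\ref{insert}) is nonpositive for the limiting profile whenever $\sigma$ is a step function. By approximation, the same holds for piecewise continuous $\sigma$. Taking $\sigma\equiv x$ and $\tau\to0$ gives (a).

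Next delete $[t,t+\tau]$ from $b_j$ and close the gap. This reverses an insertion, so it changes $\Phi_{\lambda_j}$ by $\int_t^{t+\tau}[C_s-V_s(b_j(s))]\d s+\mc O(\tau^2)$, uniformly in $j$. In the limit,
\[
\int_t^{t+\tau}\!\!\int\big[C_s-V_s(x)\big]\,\nu_s({\rm d}x)\d s\le\mc O(\tau^2).
\]
Together with (a), this proves (b).

Finally, take $\sigma(s)=\frac p2\e^{-3s/2}$ on the first half of $[0,\tau]$ and $\sigma(s)=\frac q2\e^{-3(\tau-s)/2}$ on the second half. By (\ref{exp}) and reflection, $\Phi_\lambda(\sigma)\to(\frac1{40}-\frac{7\lambda}{30})(p^2+q^2)$ as $\tau\to\infty$. Since $\partial_x^2k=2\sgn(x-y)-2\sgn x$, the function $V_t^-$ is concave on $[0,\infty)$, and it vanishes at zero. Hence
\[
\int_0^\infty\e^{-s}V_t^-\big(\tfrac p2\e^{-3s/2}\big)\d s\ge V_t^-(p)\int_0^\infty\tfrac12\e^{-5s/2}\d s=\tfrac15V_t^-(p).
\]
The reflected estimate holds for $V_t^+$ and $q$. Letting $\tau\to\infty$ in (\ref{insert}) gives (c).
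\end{proof}

\subsection{Shape of the optimal profile}

Parts (a) and (b) of Lemma \ref{exist} are a form of Pontryagin's maximum principle. Part (c) says that nothing is gained by splitting the profile into two distant events. Together they determine the ordering.

\begin{lemma}\label{shape}
After a time shift, the profile of Lemma \ref{exist} is an ordinary function $b$. It is negative for $t<0$, positive for $t>0$, and nonincreasing on each half-line.
\end{lemma}

\begin{proof}
The set $\{(t,x):x\in M_t\}$ is closed, so every $M_t$ is nonempty. We have
\[
(V_t^-)'(0)=2\E(|Y|-\lambda Y),\qquad -(V_t^+)'(0)=2\E(|X|+\lambda X),
\]
and at least one of these is positive because the profile is nonzero. Taking $p$ or $q$ small in (\ref{cost}), and the other zero, gives $C_t>0$. Since $V_t(0)=0$, we conclude that $0\notin M_t$.

Put $J_t=V_t^+-V_t^-$. Using $\dot\nu_t^\pm=\pm(\nu_t^\pm-\nu_t)$, we compute
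\begin{align}
V_t'(x)&=2\,\E\big[|x-Y|-|x-X|-\lambda(2x+X+Y)\big], \label{Vx}\\
\partial_tV_t'(x)&=J_t'(x)+4\,\E\big[|x-Z|-|x|\big], \label{Vt}\\
\partial_tV_t'(x)+V_t'(x)&=4\,\E\big[|x-Z|-|x-X|-\lambda(x+X)\big], \label{Vsum}
\end{align}
where the last two identities hold for almost every $t$. By Lemma \ref{exist}(a), $V_t'=0$ on $M_t$.

\emph{Step 1: an inequality at sign changes.} Suppose that $q<0<p$ both lie in $M_t$. We claim that
\begin{align}
J_t(p)-J_t(q)+4p|q|>0. \label{up}
\end{align}
Let $\chi$ be linear on $[q,0]$ and on $[0,p]$, and zero elsewhere, with
\[
\chi(0)=-\chi(q)=-\chi(p)=\frac{p|q|}{2(p-q)} .
\]
Its slope jumps by $-1$ at the origin. Its positive and negative parts each have integral $p|q|/8$. The function $C_t-V_t$ and its derivative vanish at $p$ and $q$, so two integrations by parts give $C_t=\int\chi V_t''\d x$. By (\ref{Vx}), $V_t''(x)=4[\mathbb P(Y<x)-\mathbb P(X<x)-\lambda]$ almost everywhere. Therefore
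\[
C_t=4\,\E\int_Y^X\chi(x)\d x\le\tfrac12p|q| .
\]
Using $V_t(p)=V_t(q)=C_t$ and then (\ref{cost}), we find
\begin{align*}
\tfrac12\big[J_t(p)-J_t(q)\big]+2p|q|&=C_t+\lambda(p^2+q^2)+2p|q|-V_t^-(p)-V_t^+(q)\\
&\ge2p|q|-4C_t+\Big(\frac18-\frac\lambda6\Big)(p^2+q^2).
\end{align*}
This is positive by (\ref{apriori}), which proves (\ref{up}).

\emph{Step 2: the sign never passes from positive to negative.} Call $(s,t,p,q)$ a descent if $s<t$, $p\in M_s$, $q\in M_t$, and $q<0<p$. If a descent exists, bisection gives nested time intervals $\mc J_n$, shrinking to a point $t_0$, each of which contains one. Choose a descent in $\mc J_n$ for which $p-q$ is within $1/n$ of the infimum over such descents. For $s<\tau<t$, every positive point of $M_\tau$ is then at least $p-1/n$, and every negative point is at most $q+1/n$.

The function $f(\tau)=V_\tau(p)-V_\tau(q)$ satisfies $f(s)\ge0\ge f(t)$. For $z\notin(q,p)$, we have $\int_q^p(|x-z|-|x|)\d x\ge p|q|$. Integrating (\ref{Vt}) over $[q,p]$ thus gives
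\[
\dot f(\tau)\ge J_\tau(p)-J_\tau(q)+4p|q|-8/n
\]
for almost every $\tau\in(s,t)$. The right side must be nonpositive for some such $\tau$. Let $n\to\infty$ along a subsequence on which $p$ and $q$ converge. The limits lie in $M_{t_0}$, so they are nonzero, and they violate (\ref{up}). Hence there are no descents. It follows that, for some $t_*\in[-\infty,\infty]$, the points of $M_t$ are negative for $t<t_*$ and positive for $t>t_*$.

\emph{Step 3: monotonicity.} Fix a compact subinterval of $(t_*,\infty)$. On it, all points of $M_t$ are at least some $p_0>0$. Suppose it contains times $s<t$ with $p\in M_s$, $p+d\in M_t$, and $d>0$. Choose these so that $d$ is within $\lambda p_0$ of its supremum. Then $M_\tau\subset[p-\lambda p_0,\,p+d+\lambda p_0]$ for $s<\tau<t$. At almost every such time,
\begin{align*}
\E\int_p^{p+d}|x-Z|\d x&\le\tfrac12d^2+\lambda p_0d,\\
\E\int_p^{p+d}\big[|x-X|+\lambda(x+X)\big]\d x&\ge\tfrac14(1-\lambda^2)d^2+\lambda d(2p+d).
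\end{align*}
The second bound holds because the integral is convex in $X$, with its minimum at $X=p+(1-\lambda)d/2$. For $f(\tau)=V_\tau(p+d)-V_\tau(p)$, equations (\ref{Vsum}) and (\ref{apriori}) now give
\[
\dot f+f\le(1-4\lambda+\lambda^2)d^2+4\lambda d(p_0-2p)<0 .
\]
This contradicts $f(s)\le0\le f(t)$. Thus $\max M_t\le\min M_s$ whenever $t_*<s<t$. By reflection, the same holds for $s<t<t_*$.

Consequently, $M_t$ is a single point $b(t)$ for all but countably many $t$, and $b$ is nonincreasing on each side of $t_*$. The limits $b(\pm\infty)$ exist. Letting $t\to\pm\infty$ in $V_t'(b(t))=0$ gives $8\lambda b(\pm\infty)=0$. A monotone function of one strict sign cannot vanish at both ends of $\R$, so $t_*$ is finite.
\end{proof}

\subsection{Computing the critical ratio}

With the ordering known, the condition $V_t'(b(t))=0$ is linear and can be solved explicitly.

\begin{theorem}\label{constant}
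For $0<\lambda<1$, put $\gamma=\sqrt{2\lambda/(1+\lambda)}$ and
\begin{align}
v_\lambda(t)=\e^{-\gamma t}\,{}_2F_1\Big(\gamma-1,\gamma+1;2\gamma+1;\frac{\e^{-t}}{1+\lambda}\Big),\qquad t\ge0. \label{hyp}
\end{align}
The constant $\lambda_*$ in (\ref{var}) is the unique root in $(0,1)$ of
\begin{align}
v_\lambda'(0)+\lambda v_\lambda(0)=0. \label{root}
\end{align}
The supremum is attained by $b_*(t)=\sgn(t)\,v_{\lambda_*}(|t|)/(1+\lambda_*-\e^{-|t|})$.
\end{theorem}

\begin{proof}
Let $\lambda=\lambda_*$, and let $b$ be as in Lemma \ref{shape}. For $t>0$, put $b_\pm(t)=|b(\pm t)|$, and let $n_\pm=\int_0^\infty\e^{-t}b_\pm(t)\d t$. The lemma determines the signs inside the absolute values in (\ref{Vx}), so $V_t'(b(t))=0$ becomes
\begin{align}
2(1+\lambda-\e^{-t})b_\pm(t)=(1-\lambda)\int_0^\infty\e^{-|t-s|}b_\pm(s)\d s+(1+\lambda)n_\mp\e^{-t}. \label{EL}
\end{align}
The bounded functions $v_\pm=(1+\lambda-\e^{-t})b_\pm$ therefore solve
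\begin{align}
v''=\frac{2\lambda-\e^{-t}}{1+\lambda-\e^{-t}}\,v, \label{ode}
\end{align}
with
\[
2v_\pm(0)=(1-\lambda)n_\pm+(1+\lambda)n_\mp,\qquad 2v_\pm'(0)=(1-\lambda)n_\pm-(1+\lambda)n_\mp .
\]
In terms of $z=\e^{-t}/(1+\lambda)$ and $\vartheta=z\partial_z$, equation (\ref{ode}) reads $(\vartheta^2-\gamma^2)v=z(\vartheta^2-1)v$. Its bounded solutions are the multiples of (\ref{hyp}). Thus $b_-=\alpha b_+$ for some $\alpha>0$, and $v_-(0)=\alpha v_+(0)$ forces $\alpha^2=1$. Hence $n_+=n_-$, which gives (\ref{root}), and $b$ is a multiple of $b_*\in L^2$. Since $k$ is homogeneous of degree two, $2\Phi_\lambda(b)=\int b(t)V_t'(b(t))\d t=0$. So the supremum is attained.

For uniqueness, let $\lambda\in(0,1)$ be any root. All nonconstant coefficients of the hypergeometric series in (\ref{hyp}) are negative, and its value at $z=1$ is positive by Gauss's formula. Hence $b=v_\lambda/(1+\lambda-\e^{-t})$ is positive on $[0,\infty)$. By (\ref{ode}), the function $2v_\lambda-(1-\lambda)\int_0^\infty\e^{-|t-s|}b(s)\d s$ is bounded and equals its own second derivative, so it is a multiple of $\e^{-t}$. Condition (\ref{root}) identifies the multiple as $(1+\lambda)\int_0^\infty\e^{-s}b(s)\d s$. Thus $b_+=b_-=b$ solves (\ref{EL}). We write this as $\mc Ab=\lambda\mc Bb$, where
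\begin{align*}
\mc Ab&=-2(1-\e^{-t})b+\int_0^\infty\big(\e^{-|t-s|}+\e^{-t-s}\big)b(s)\d s,\\
\mc Bb&=2b+\int_0^\infty\big(\e^{-|t-s|}-\e^{-t-s}\big)b(s)\d s .
\end{align*}
Both operators are symmetric on $L^2(0,\infty)$. Two roots would therefore give positive functions with $(\lambda_1-\lambda_2)\langle b_1,\mc Bb_2\rangle=0$. The inner product is positive, so $\lambda_1=\lambda_2$.
\end{proof}

Summing the series numerically, $v_\lambda'(0)/v_\lambda(0)+\lambda$ is about $0.004$ at $\lambda=0.345$ and about $-0.004$ at $\lambda=0.350$. Thus
\[
\lambda_*\approx0.347,\qquad\rho_*\approx2.88 .
\]
The optimal motion of the bump is a single event. It contracts gradually below its critical width, jumps to an equal distance above it, and then contracts back.

\subsection{Persistence and extinction beyond the saddle-node}

We can now answer the question posed in the introduction.

\begin{theorem}\label{main}
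Let $w$ satisfy conditions (i)--(iii).
\begin{enumerate}
\item[(a)] Suppose $|w'(0^+)|<\rho_*|w'(x_0)|$. There is an $\ve_0>0$, depending only on $w$, with the following property. If $0<\theta-\theta_c\le\ve_0$, $\|u_0-U_c\|\le\ve_0$, and $\sup|h|\le\ve_0$, then every solution of (\ref{field}) is extinguished unless
\begin{align}
\int_0^TI(t)\d t\ge(\theta-\theta_c)T-1\qquad\text{for all }T\ge0. \label{budget}
\end{align}
In particular, every such solution is extinguished if $I$ has zero mean.
\item[(b)] Suppose $|w'(0^+)|>\rho_*|w'(x_0)|$. There are a smooth periodic function $I_0$ of zero mean and a number $\mu>0$ with the following property. For all sufficiently small $\ve>0$, if $I=\ve I_0$, $\theta=\theta_c+\mu\ve^2$, and $\|u_0-U_c\|\le\ve^2$, then the active region is an interval for all $t\ge0$. Its half-width stays within $\mc O(\ve)$ of $a_c$, and its center stays within $\mc O(\ve^2)$ of the origin.
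\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $\ell$ small, with $2\omega(\ell)\le\kappa-\lambda_*\beta$, and put $\ve_0=\ell^3$. If a solution is not extinguished, Lemma \ref{exit} shows that $|b|<\ell$ for all time, so (\ref{Beq}) always holds. Let $b_T=b\mathbf 1_{[0,T]}$. Then $\mc Q[b_T]=\mc Q[b]$ for $t\le T$, and $\mc Q[b_T]=\mc O(\ell^2\e^{-(t-T)})$ for $t>T$. By (\ref{var}) and (\ref{Lbound}),
\[
\int_0^T\mc Q[b]\d t=\tfrac12\big[\beta G(b_T)-\kappa L(b_T)\big]+\mc O(\ell^2)\le-(\kappa-\lambda_*\beta)\int_0^Tb^2\d t+\mc O(\ell^2).
\]
Also $\int_0^T|\mc R|\d t\le2\omega(\ell)\int_0^Tb^2\d t+\mc O(\ell^3)$. Integrating (\ref{Beq}) gives
\[
w_0B(T)\le\int_0^Th\d t-\delta T+\mc O(\ell^2),
\]
uniformly in $T$. Since $|B|\le\ell$ and $\int_0^TI\d t=h(T)+\int_0^Th\d t$, inequality (\ref{budget}) follows for small $\ell$.

(b) By density, there is a smooth $b$ of compact support with $\beta G(b)>\kappa L(b)$. Repeat it with period $T_0$. As $T_0\to\infty$, the integral of $\mc Q$ over one period tends to $\frac12[\beta G(b)-\kappa L(b)]$, so it is positive for large $T_0$. By (\ref{shiftQ}), subtracting the mean of this periodic function does not decrease the integral. Call the result $b_0$, shift time so that $b_0(0)=0$, and put $I_0=w_0b_0'$. Then $\Gamma>0$, and Theorem \ref{periodic}(a) applies with any $0<\mu<\Gamma$. The bound on the center comes from Lemma \ref{reduce}.
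\end{proof}

In case (a), a weak input that sustains the bump must supply, on average, at least as much excitation as the constant input $\theta-\theta_c$, which simply undoes the bifurcation. This case includes every admissible kernel that is differentiable at the origin, such as the difference of Gaussians. The wizard hat has $\beta/\kappa=2\e$ and falls under (b), since $\rho_*\le3$ by (\ref{apriori}). Both cases occur among the kernels $w(x)=\e^{-|x|}-A\e^{-|x|/\sigma}$ with $0<A<1<\sigma$, for which
\[
\frac\beta\kappa=\frac{\sigma-A}{\sigma-1}\,A^{-\sigma/(\sigma-1)} .
\]
For $\sigma=2$, the transition is at $A\approx0.68$, and the ghost can be sustained when inhibition is weaker than this.

\section{Discussion}

We have shown that weak, spatially uniform, zero-mean input can sustain a bump just beyond the saddle-node of a Heaviside neural field when $|w'(0^+)|/|w'(x_0)|>\rho_*$. When the ratio is below $\rho_*$, no such input sustains a solution that starts near the critical bump. The unforced amplitude equation of \cite{kilpatrick16} involves only $w(0)$ and $w'(x_0)$, so it does not detect this distinction. Two networks can have the same bottleneck to leading order and respond in opposite ways to the same pulse train.

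The mechanism can be read from (\ref{rep}). The speed of an interface is its net drive divided by the slope of $u$, and this slope depends on where the interface has recently been. A corner in $w$ reduces the slope in proportion to the distance from those earlier positions. A brief excitatory pulse can therefore move the interface farther out than slow inhibition of equal area moves it back. Rectification of temporally asymmetric forcing is familiar from ratchets \cite{reimann02}, and stabilization by zero-mean forcing is the subject of vibrational control \cite{bellman85}. In the present problem, the effect can be optimized exactly over all waveforms.

Several earlier studies have considered localized states under global forcing. Our starting point (\ref{rep}) is the interface description of \cite{coombes12,faye18}, which Avitabile, Desroches, and Knobloch \cite{avitabile17} used to study slow passage through folds under a time-dependent threshold. Schmidt and Avitabile \cite{schmidt20} numerically continued sinusoidally forced bumps in a field derived from spiking neurons, and found that strong forcing destroys them. Gandhi, Knobloch, and Beaume \cite{gandhi15} found that sinusoidal modulation shrinks the existence region of localized states in the Swift--Hohenberg equation. Oscillatory drive has also been proposed as a way to maintain or clear memories in other network models \cite{schmidt18,champion21}. We are not aware of an earlier criterion for sustaining a bump that accounts for all weak waveforms.

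Our analysis has several limits. We have not decided the borderline case $\beta/\kappa=\rho_*$, where higher order terms enter. The gain in threshold is quadratic in the input, and it is numerically small for the pulse train we computed. Theorem \ref{main}(a) applies to each realization of a small, bounded, spatially uniform noise. It does not cover Gaussian white noise, for which $h$ is unbounded. Finally, section \ref{smooth} shows that smooth kernels close to one in case (b) retain the persistent solution at a fixed input amplitude. This is consistent with case (a), because $\ve_0$ depends on the kernel. A natural next problem is to determine which smooth kernels admit a sustaining input of finite amplitude, and how small that amplitude can be.

\end{document}
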